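# From Local to Global Ultrametric Fits under any Symmetric Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We are given distances $X$ on $n$ points and a separate tolerance $\varepsilon(i,j)\ge 0$ for each pair. Suppose that every $k\ge 3$ of the points can be fitted by an ultrametric within these tolerances. How well can all $n$ points be fitted?

We construct one ultrametric $U$ such that
$$\|U-X\|_p\le O\Big(1+\frac{\min\{p,\log n\}}{\log k}\Big)\cdot\|\varepsilon\|_p\qquad\text{for all }1\le p\le\infty,$$
and we show that this factor is optimal for all $n$, $k$ and $p$. In particular, triples determine the $\ell_p$ distance to the ultrametrics up to a factor $O(p)$, independently of $n$. The same $U$ attains the optimal factor, up to a constant, for every symmetric norm. For each $p$, the same trade-off holds for tree metrics. Gromov's tree approximation theorem is the case of equal tolerances, four points and $p=\infty$.

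AI disclosure: This paper was produced by an AI model. Its proofs have not been machine-checked.

## 1 Introduction

A function $U$ on pairs of points is an ultrametric if
$$U(i,j)\le\max\{U(i,l),U(l,j)\}$$
for all distinct $i,j,l$. Being an ultrametric is therefore a property of triples. Likewise, being a tree metric is a property of quadruples.

Measured distances are at best close to these classes. Charikar and Gao [CG26] recently gave an $O(p)$-approximation for finding the closest ultrametric in $\ell_p$. Their analysis needs very little from the linear program that it rounds, mainly inequalities on triples. This suggests a structural question: *is being close to an ultrametric also a local property?*

To make this precise, let $X:\binom{[n]}2\to\mathbb R_{>0}$ be the distances and $\varepsilon:\binom{[n]}2\to\mathbb R_{\ge0}$ the tolerances. We call $(X,\varepsilon)$ **$k$-consistent** if every set $S$ of at most $k$ points has an ultrametric $U_S$ with $|U_S-X|\le\varepsilon$ on all pairs of $S$. Fits on different sets need not agree. A global fit $U$ gives the consistent tolerances $\varepsilon=|U-X|$, and we ask for a converse.

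There is no pair-by-pair converse. Give the pairs $12,23,34$ distance 1 and the pair $14$ distance 3, all with tolerance 0. Give $13$ and $24$ distance 2 and tolerance 1. This instance is 3-consistent, but every ultrametric errs on a pair of tolerance 0. We therefore compare norms.

Two extreme cases were understood.

- If all tolerances are equal, Gromov's argument [Gro87] gives maximum error $O(\varepsilon\log n)$. Arora et al. [ALN+12] give the trade-off with $k$.
- If $h$ tolerances are infinite and the rest are zero, Tan and Teske [TT26] show that changing $3h$ of the other entries suffices.

For general tolerances we know of no earlier bound independent of $n$, even for $k=3$ and $p=1$.

We determine the loss for every *symmetric norm*, meaning a norm on finitely supported sequences that is invariant under permutations and sign changes. Its **doubling number** $\kappa$ is the least integer such that repeating every entry $\kappa$ times at least doubles the norm of every sequence. If there is no such integer, then $\kappa=\infty$. For $\ell_p$ we have $\kappa=\lceil 2^p\rceil$.

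**Theorem 1.** *There is an absolute constant $C$ with the following property. Given a $k$-consistent instance with $3\le k\le n$, one can compute in deterministic polynomial time an ultrametric $U$ such that, for every symmetric norm,*
$$\|U-X\|\le C\Big(1+\frac{\log\min\{\kappa,n\}}{\log k}\Big)\|\varepsilon\|.$$

For triples we also bound every quantile of the error. Write $\varepsilon_{(m)}$ for the $m$-th largest tolerance, with $\varepsilon_{(m)}=0$ for $m>\binom n2$.

**Theorem 2.** *Given a 3-consistent instance, one can compute in deterministic polynomial time an ultrametric $U$ such that, for every $m\ge1$, all but at most $129(m-1)$ pairs satisfy*
$$|U(i,j)-X(i,j)|\le 769\,\big(\varepsilon_{(m)}+\varepsilon_{(2m)}+\varepsilon_{(4m)}+\cdots\big).$$

Up to constants, this contains both extreme cases for triples: take $m=1$ for the first and $m=h+1$ for the second.

The standard correspondence between ultrametrics and rooted trees [ABF+99] gives a version of Gromov's theorem with unequal tolerances. Our trees may have edges of length zero.

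**Corollary 3.** *Let $4\le k\le n$, and suppose that every $k$ points can be fitted by a tree metric within the tolerances $\varepsilon$. For each $1\le p\le\infty$ there is a tree metric $T$ with*
$$\|T-X\|_p\le O\Big(1+\frac{\min\{p,\log n\}}{\log k}\Big)\|\varepsilon\|_p .$$

These factors cannot be improved.

**Theorem 4.** *(a) For every symmetric norm and every $k\ge3$, the supremum of $\min_U\|U-X\|/\|\varepsilon\|$ over $k$-consistent instances is $\Omega(1+\log\kappa/\log k)$. It is infinite if $\kappa=\infty$.*

*(b) For $\ell_p$, the factors in Theorem 1 and Corollary 3 are optimal up to an absolute constant for all $n$, $k$ and $p$.*

### 1.1 Technical overview

**Three kinds of pairs.** View each pair as the interval $[X-\varepsilon,X+\varepsilon]$. At height $t$, a pair is *near* if its interval has ended, *far* if it has not begun, and *undecided* otherwise. Let $G_t$ be the graph of near pairs. Consistency says that no path of fewer than $k$ edges in $G_t$ joins a far pair.

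**Triples.** We sweep $t$ upward and merge two clusters when almost all pairs between them are near. An adaptation of the approximate inverse Jensen inequality of [CG26] shows that many near pairs and many far pairs between two clusters force many undecided pairs. Hence the number of misplaced pairs drops by a constant factor whenever we move one tolerance away from the merge height. The merge forest, the interpolation argument and the summation over bicliques come from [CG26]. Here they are applied to the intervals directly, with no fractional metric.

**Larger sets.** To gain the factor $\log k$, that constant drop must become a drop by $k^{\Omega(1)}$. This is the main difficulty. Long paths should trigger early merges, but unequal tolerances give no common time scale on which to schedule them.

We instead build the hierarchy from the top. To split a cluster at height $D$, we grade its near pairs by how far below $D$ their intervals end, and process the grades in rounds. Each round treats the existing clusters as single vertices and runs the merging rule on successive squares of the resulting graph. Each of the $\Theta(\log k)$ squarings gains a constant factor. Path lengths do not accumulate between rounds, because a path of densely joined clusters yields paths of the same length between most of their points. All charges go to pairs separated by the current split, so different splits charge disjoint sets of pairs.

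### 1.2 Further related work

**Equal tolerances.** Chowdhury, Mémoli and Smith [CMS16] refine Gromov's bound using doubling dimension. Yim [Yim26] fits any $\delta$-hyperbolic space with mean error $O(\delta)$. The equal-tolerance case of our $\ell_p$ bound can also be derived by applying the scaling embeddings of Abraham, Bartal and Neiman [ABN15] to a metric obtained by exponentiating $X$. That route needs a single tolerance to fix the base of the exponential.

**Averaged violations.** Chatterjee and Sloman [CS21], Yim and Gilbert [YG23], and Yim [Yim26] bound the $\ell_1$ error using the violation summed or averaged over all triples. The algorithm of [YG23] also merges densely connected clusters. This sum does not determine the optimum up to a constant, since one wrong entry can spoil one triple or $n-2$ of them. A repair theorem with one uniform slack, whose output satisfies the inequalities up to a larger slack, appears in [THM26].

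**Fitting algorithms.** Farach, Kannan and Warnow [FKW95] decide whether an ultrametric lies within given intervals, which is our case $k=n$. Approximation algorithms preceding [CG26] include [AC11] for $\ell_p$ and [CDK+24] for $\ell_1$.

### 1.3 Discussion

Minimizing $\|\varepsilon\|$ over $k$-consistent tolerances is a relaxation of ultrametric fitting, and our theorems determine its gap. For $\ell_p$, sets of $2^{\Theta(p)}$ points are necessary and sufficient for a constant gap. Appendix A illustrates how the relaxation can replace the linear program of [CG26].

The hypothesis cannot be weakened to "the violation in each triangle is at most the sum of its tolerances." Take two groups of $q\ge3$ points, with distance $q$ inside the groups and $q+1$ across. Lower one cross pair $uv$ to distance 1. Every violated triangle contains $uv$ and is violated by 1, so tolerances of total size 1 meet the weaker hypothesis. However, if $U(u,v)\ge q-1$, then $U$ errs by at least $q-2$ on $uv$. Otherwise it errs by at least 1 in total on $ul$ and $vl$, for every other point $l$.

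We have not optimized constants, and those in Theorem 1 are very large.

## 2 Preliminaries

**Intervals.** Write $X^\pm=X\pm\varepsilon$ and $w=2\varepsilon$. Let $D_1<\dots<D_L$ be the distinct values of $X^+$. In the proofs, $X$ and ultrametrics may take arbitrary real values. Our algorithms output values among the $D_\ell$, which are positive when $X$ is.

The following criterion is essentially from [FKW95].

**Lemma 5.** *An instance is $k$-consistent if and only if every path $v_0,\dots,v_q$ of distinct points with $1\le q\le k-1$ satisfies*
$$X^-(v_0,v_q)\le\max_i X^+(v_{i-1},v_i).\tag{1}$$

*Proof.* A fit on the points of the path implies (1). Conversely, let $|S|\le k$. Define $U_S(i,j)$ as the minimum, over paths from $i$ to $j$ in $S$, of the largest value of $X^+$ on the path. This is an ultrametric. It is at most $X^+$, and by (1) it is at least $X^-$. □

**Graphs.** All graphs are undirected and have a loop at every vertex. The power $G^q$ joins vertices at distance at most $q$ in $G$. For nonempty sets $A,B$, which may intersect, $d_G(A,B)$ is the fraction of ordered pairs in $A\times B$ that are joined in $G$.

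Let $G_t$ join the pairs with $X^+\le t$. By Lemma 5, in a $k$-consistent instance,
$$ij\in G_t^{\,k-1},\ i\ne j\quad\Longrightarrow\quad X^-(i,j)\le t.\tag{2}$$

**Symmetric norms.** For a nonnegative sequence $z$, let $z_{(m)}$ be its $m$-th largest entry and $\mathrm{Top}_m(z)=z_{(1)}+\dots+z_{(m)}$. We use the Ky Fan dominance principle [Bha97]: if $\mathrm{Top}_m(z)\le \mathrm{Top}_m(z')$ for all $m$, then $\|z\|\le\|z'\|$ for every symmetric norm.

Fix an integer $K\ge2$. Let $w^{[g]}$ be the sequence of averages of $w_{(1)},w_{(2)},\dots$ over consecutive blocks of length $K^g$, and put
$$\mathcal H_Kw=\sum_{g\ge0}w^{[g]}.$$
Each $w^{[g]}$ is nonincreasing, and
$$w^{[g]}_m\ge w_{(K^gm)},\qquad \mathrm{Top}_m(w^{[g]})=K^{-g}\,\mathrm{Top}_{K^gm}(w).\tag{3}$$

Part (a) of the next lemma is a quantitative form of Boyd's classical bound on Hardy operators [Boy69].

**Lemma 6.** *For every symmetric norm:*

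*(a) $\|\mathcal H_Kw\|\le3\lceil\log_K\min\{\kappa,n^2\}\rceil\cdot\|w\|$.*

*(b) Let $b$ be a positive integer and $z\ge0$. If for every $m\ge1$ at most $b(m-1)$ entries of $z$ exceed $c\sum_{g\ge0}w_{(K^gm)}$, then $\|z\|\le bc\,\|\mathcal H_Kw\|$.*

*Proof.* (a) Repeating each entry of $w^{[g]}$ exactly $K^g$ times gives an average of permutations of $w$, whose norm is at most $\|w\|$. Let $\gamma=\lceil\log_K\min\{\kappa,n^2\}\rceil$.

If $K^\gamma\ge\kappa$, it follows that $\|w^{[g]}\|\le2^{-\lfloor g/\gamma\rfloor}\|w\|$. These bounds sum to $2\gamma\|w\|$. Otherwise $K^\gamma\ge n^2$, so $w^{[g]}=K^{\gamma-g}w^{[\gamma]}$ for $g\ge\gamma$. The norms then sum to at most $(\gamma+2)\|w\|$.

(b) By (3), each of $z_{(b(m-1)+1)},\dots,z_{(bm)}$ is at most $c(\mathcal H_Kw)_m$. Split the sorted sequence by index modulo $b$ and use the triangle inequality. □

## 3 Algorithms

Our algorithms use one operation on a clustering.

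> **Link$(G)$.** While two distinct clusters $A,B$ have $d_G(A,B)\ge15/16$, replace them by $A\cup B$.

The first algorithm is for triples.

> **Algorithm 1 (BottomUp).** Start with singletons. For $\ell=1,\dots,L$, run Link$(G_{D_\ell})$, and set $U(i,j)=D_\ell$ for all pairs brought together in this step.

Since $G_{D_L}$ is complete, every pair receives a value. The clusterings are nested, so $U$ is an ultrametric.

**Parameters for large $k$.** Put
$$r=\lfloor\tfrac12\log_2(k-1)\rfloor,\qquad R=2^r,\qquad\rho=3\,(511/512)^r,\qquad K=\lfloor(260\rho)^{-1/2}\rfloor .$$
Then $R^2\le k-1$ and $130\rho K^2\le1/2$. There is an absolute constant $k_0$ such that $K\ge2$ and $\log K=\Omega(\log k)$ for all $k\ge k_0$. Algorithms 2 and 3 are used only for such $k$.

Let $m_0=1$. Let $m_{j+1}$ be the least integer $m>m_j$ with $m=Km_j$ or $w_{(m)}<w_{(m_j)}/2$. Define
$$s_j=\sum_{i\ge j}w_{(m_i)}.$$
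Let $J$ be the first index with $m_J>\binom n2$. Thus $s_j=0$ for $j\ge J$.

> **Algorithm 2 (Split).** The input is a set $S$ and graphs $H_0\subseteq\dots\subseteq H_J$ on $S$. Start with singletons. For $j=0,\dots,J-1$:
>
> 1. Let $Q$ join two points if they lie in the same cluster, or in clusters $A,B$ with $d_{H_{j+1}}(A,B)\ge63/64$. Keep $Q$ fixed for this round.
> 2. Run Link$(Q)$, Link$(Q^2)$, Link$(Q^4)$, …, Link$(Q^{R/2})$.
>
> Return the final clustering.

> **Algorithm 3 (TopDown).** Start with $\mathcal C^L=\{[n]\}$. For $\ell=L,\dots,1$:
>
> 1. Obtain $\mathcal C^{\ell-1}$ by running Split on each $S\in\mathcal C^\ell$, where $H_j$ joins the pairs of $S$ with $X^+<D_\ell-s_j$.
> 2. Set $U(i,j)=D_\ell$ for all pairs separated in this step.

For $\ell=1$ the graphs contain only loops, so Split returns singletons. Again $U$ is a well-defined ultrametric. Both BottomUp and TopDown use a number of operations polynomial in $n$, uniformly in $k$, and neither depends on a norm.

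## 4 Analysis

### 4.1 Buildable sets

The next definition is the analogue for graphs of the merge forests in [CG26].

**Definition 7.** *A set is $G$-buildable if it is a singleton, or if it is the union of disjoint $G$-buildable sets $A_1,A_2$ with $d_G(A_1,A_2)\ge7/8$.*

Adding edges to $G$ preserves buildability. By induction, every $G$-buildable set $A$ has $d_G(A,A)\ge7/8$.

**Lemma 8.** *Let a $G$-buildable set $A$ be partitioned into possibly empty sets $Y,M,Z$, with no edge between $Y$ and $Z$. Then $|M|\ge2\min\{|Y|,|Z|\}$.*

*Proof.* We use the interpolation argument of [CG26, Lemma 12]. Singletons are immediate. Let $A=A_1\cup A_2$ as in the definition. Let $\mu_\tau$ be the mixture of the uniform distributions on $A_1$ and $A_2$ with weights $\tau$ and $1-\tau$. It suffices to show that
$$f(\tau)=\mu_\tau(M)-2\min\{\mu_\tau(Y),\mu_\tau(Z)\}$$
is nonnegative on $[0,1]$.

The function $f$ is piecewise linear. It attains its minimum at an endpoint or at a point where $\mu_\tau(Y)=\mu_\tau(Z)$. At the endpoints, $f\ge0$ by induction.

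Suppose that $\mu_\tau(Y)=\mu_\tau(Z)=a$. Two independent samples from $\mu_\tau$ are nonadjacent with probability at least $2a^2$. This probability is at most $1/8$, since $d_G(A_1,A_1)$, $d_G(A_1,A_2)$ and $d_G(A_2,A_2)$ are all at least $7/8$. Hence $a\le1/4$ and $f(\tau)=1-4a\ge0$. □

### 4.2 Squaring increases density

**Lemma 9.** *Let $A,B$ be $G$-buildable. Let $a,b,c$ be the fractions of pairs in $A\times B$ whose distance in $G$ is at most 1, exactly 2, and more than 2, respectively. Then $\min\{a,c\}\le3b$.*

*Proof.* For $i\in A$, let $a_i,b_i,c_i$ be the corresponding fractions in $\{i\}\times B$. Lemma 8, applied to $B$, gives $b_i\ge2\min\{a_i,c_i\}$.

Let $Y=\{i:a_i>1/2\}$, $Z=\{i:c_i>1/2\}$ and $M=A\setminus(Y\cup Z)$. If $i\in Y$ and $i'\in Z$, then some point of $B$ is adjacent to $i$ and at distance more than 2 from $i'$. So $i$ and $i'$ are not adjacent, and Lemma 8 gives $|M|\ge2\min\{|Y|,|Z|\}$.

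For $i\in M$ we have
$$1=b_i+\min\{a_i,c_i\}+\max\{a_i,c_i\}\le\tfrac32b_i+\tfrac12,$$
so $b_i\ge1/3$. If $|Y|\le|Z|$, then
$$\sum_{i\in Y\cup M}a_i\le|Y|+\frac{|M|}2\le|M|\le3\sum_{i\in M}b_i .$$
For $i\in Z$ we have $a_i=\min\{a_i,c_i\}\le b_i/2$. Thus $a\le3b$. If $|Z|\le|Y|$, the same calculation gives $c\le3b$. □

**Lemma 10.** *Let $A,B$ be $G$-buildable and let $0<\beta\le1$.*

*(a) If $d_G(A,B)\le1-\beta$, then $d_G(A,B)\le(1-\beta/4)\,d_{G^2}(A,B)$.*

*(b) If $d_G(A,B)\ge1/2$, then $1-d_{G^2}(A,B)\le\frac34\,(1-d_G(A,B))$.*

*Proof.* In the notation of Lemma 9, $d_G=a$ and $d_{G^2}=a+b$.

(a) If $a\le3b$, then $b\ge(a+b)/4$. If $c\le3b$, then $b\ge(b+c)/4\ge\beta/4$. In both cases $b\ge\frac\beta4(a+b)$.

(b) Here $c\le a$, so $c\le3b$. This is the same as $c\le\frac34(b+c)$. □

### 4.3 Fitting from triples

*Proof of Theorem 2.* Run Algorithm 1 and put $\theta=63/64$. Consider a merge of $A$ and $B$ at height $h$.

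Let $t<h$. After all heights $D_\ell\le t$ have been processed, $A$ and $B$ are unions of clusters. These clusters are $G_t$-buildable, and any two have $G_t$-density below $15/16$. Apply Lemma 10(a) with $\beta=1/16$ to each cluster in $A$ and each cluster in $B$. Summing and using (2) gives
$$\#\{e\in A\times B:X^+(e)\le t\}\le\theta\cdot\#\{e\in A\times B:X^-(e)\le t\}.\tag{4}$$

For $t\ge h$, the sets $A,B$ are $G_t$-buildable and $d_{G_t}(A,B)\ge15/16$. Lemma 10(b) and (2) give
$$\#\{e\in A\times B:X^-(e)>t\}\le\theta\cdot\#\{e\in A\times B:X^+(e)>t\}.\tag{5}$$

Fix $s\ge0$. Let $t$ increase to $h-s$ in (4), and set $t=h+s$ in (5). Now sum over all merges, whose bicliques $A\times B$ partition the pairs. For both $x=U-X^+$ and $x=X^--U$ we obtain
$$F(s):=\#\{e:x(e)>s\}\le\theta\cdot\#\{e:x(e)+w(e)>s\}.$$

At most $m-1$ pairs have $w(e)>w_{(m)}$. Therefore $F(s+w_{(m)})\le\theta\,(F(s)+m-1)$. We iterate this 384 times. Since $\theta^{384}\le e^{-6}<1/256$ and $\sum_{i\ge1}\theta^i=63$,
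$$F(s+384\,w_{(m)})\le\frac{F(s)}{256}+63(m-1).\tag{6}$$

Put $\sigma_m=384\sum_{g\ge0}w_{(2^gm)}$. We claim that $F(\sigma_m)\le64(m-1)$. This is trivial for $m>\binom n2$, and we proceed by downward induction. By (6) with $s=\sigma_{2m}$,
$$F(\sigma_m)\le m/2+63(m-1).$$
The claim follows because $F$ takes integer values and $\lfloor m/2\rfloor\le m-1$.

Finally, $|U-X|\le\varepsilon+\max\{U-X^+,\,X^--U,\,0\}$. Hence all but $(1+64+64)(m-1)$ pairs have error at most
$$\varepsilon_{(m)}+\sigma_m\le769\sum_{g\ge0}\varepsilon_{(2^gm)}.\qquad\square$$

### 4.4 Splitting one cluster

For a set $E$ of pairs of $S$, let $\mathrm{cut}(E)$ be the number of them separated by the final output of Split. The next lemma holds for arbitrary nested graphs.

**Lemma 11.** *Every cluster returned by Split is $H_J^R$-buildable. Moreover, for $0\le j<J$,*
$$\mathrm{cut}(H_j)\le\rho\cdot\mathrm{cut}\big(H_{j+1}^{R^2}\big)+128\cdot\mathrm{cut}\big(H_j^{R^2}\setminus H_{j+1}\big).$$

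*Proof.* Fix round $j$ and write $H=H_{j+1}$. Call the clusters present at the start of the round *blocks*. We assume inductively that the blocks are $H_j^R$-buildable, which holds for $j=0$. Every power of $Q$ is a union of products of blocks.

**Step 1: lifting paths.** We claim that distinct blocks $A,B$ satisfy
$$A\times B\subseteq Q^R\quad\Longrightarrow\quad d_{H^R}(A,B)\ge15/16.\tag{7}$$
Take blocks $A=A_0,A_1,\dots,A_q=B$, with $q\le R$, in which consecutive blocks have $H$-density at least $63/64$. The case $q=1$ is clear, so let $q\ge2$.

Call a point of $A_i$ *good* if it is $H$-adjacent to more than half of $A_{i+1}$. By Markov's inequality, at least $31/32$ of $A_i$ is good. So every set containing more than half of $A_i$ contains a good point. By induction on $i$, a good point of $A$ reaches more than half of $A_i$ within $i$ steps.

Similarly, at least $31/32$ of the points of $B$ are adjacent to more than half of $A_{q-1}$. Each of them is within distance $q$ of every good point of $A$. Since $(31/32)^2\ge15/16$, this proves (7).

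**Step 2: buildability.** Every merge in the round joins two disjoint unions of blocks with $Q^R$-density at least $15/16$. By (7), their $H^R$-density is at least $(15/16)^2>7/8$. Hence all clusters at the end of the round are $H_{j+1}^R$-buildable. This completes the induction and proves the first assertion.

**Step 3: cut edges of $Q$.** Each block is a clique of $Q$, so it is $Q$-buildable. Let $0\le i<r$. After Link$(Q^{2^i})$, all clusters are $Q^{2^i}$-buildable, and any two have density below $15/16$ in that graph.

These clusters refine the final output. Summing Lemma 10(a) over the pairs of them that the output separates gives
$$\mathrm{cut}(Q^{2^i})\le\tfrac{63}{64}\,\mathrm{cut}(Q^{2^{i+1}}).$$
Combining these $r$ inequalities with (7),
$$\mathrm{cut}(Q)\le\left(\tfrac{63}{64}\right)^r\mathrm{cut}(Q^R)\le\tfrac{16}{15}\left(\tfrac{63}{64}\right)^r\mathrm{cut}(H^R).\tag{8}$$

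**Step 4: cut edges of $H_j$.** Put $P=H_j^{R^2}$. Let $A,B$ be blocks separated by the output. At least one of three cases applies.

- *$d_P(A,B)\le127/128$.* Apply Lemma 10(a) with $\beta=1/128$ to $H_j^R,H_j^{2R},\dots,H_j^{R^2/2}$. This gives $d_{H_j}(A,B)\le(511/512)^r\,d_P(A,B)$.
- *$d_H(A,B)\ge63/64$.* Then $A\times B\subseteq Q$.
- *$d_P(A,B)>127/128$ and $d_H(A,B)<63/64$.* Then more than $1/128$ of $A\times B$ lies in $P\setminus H$.

Summing over all such pairs of blocks,
$$\mathrm{cut}(H_j)\le(511/512)^r\,\mathrm{cut}(P)+\mathrm{cut}(Q)+128\,\mathrm{cut}(P\setminus H).$$
Both $P$ and $H^R$ are contained in $H^{R^2}$, so (8) finishes the proof. □

### 4.5 Fitting from $k$-point subsets

Let the instance be $k$-consistent with $k\ge k_0$, and let $U$ be the output of Algorithm 3. We bound overestimates and underestimates separately.

**Lemma 12.** *For every symmetric norm, $\|(U-X^+)_+\|\le516\,\|\mathcal H_Kw\|$.*

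*Proof.* Let $f_j=\#\{e:U(e)-X^+(e)>s_j\}$. Consider a call to Split at height $D_\ell$. The pairs that it separates have $U=D_\ell$, and every pair is separated in exactly one call. So for $j\le J$, the number $f_j$ is the sum of $\mathrm{cut}(H_j)$ over all calls.

Since $R^2\le k-1$, Lemma 5 shows that every pair $e$ of distinct points in $H_j^{R^2}$ has $X^-(e)<D_\ell-s_j$. As $s_j-s_{j+1}=w_{(m_j)}$, such a pair satisfies
$$X^+(e)<D_\ell-s_{j+1}\qquad\text{or}\qquad w(e)>w_{(m_j)}.$$
The second alternative holds for at most $m_j-1$ pairs in the whole instance. Use this for both $j$ and $j+1$, and sum Lemma 11 over all calls:
$$f_j\le\rho\,(f_{j+2}+m_{j+1})+128(m_j-1)\qquad(0\le j<J).$$

We claim that $f_j\le129(m_j-1)$. For $j\ge J$ this is trivial. For $j<J$, downward induction and $m_{i+1}\le Km_i$ give
$$\rho\,(f_{j+2}+m_{j+1})\le130\rho K^2m_j\le m_j/2.$$
The claim follows because $f_j$ is an integer and $\lfloor m_j/2\rfloor\le m_j-1$.

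Now fix $m\ge1$, and choose $j$ with $m_j\le m<m_{j+1}$. By the definition of $m_{j+1}$, we have $w_{(m_j)}\le2w_{(m)}$. If $m_i$ and $m_{i+1}$ both lie in $[K^gm,K^{g+1}m)$, then $m_{i+1}<Km_i$, so $w_{(m_{i+1})}<w_{(m_i)}/2$. The terms $w_{(m_i)}$ with $m_i$ in this range therefore sum to at most $2w_{(K^gm)}$. Hence
$$s_j\le4\sum_{g\ge0}w_{(K^gm)}.$$
At most $f_j\le129(m-1)$ entries of $(U-X^+)_+$ exceed this bound. Apply Lemma 6(b) with $b=129$ and $c=4$. □

**Lemma 13.** *For every symmetric norm, $\|(X^--U)_+\|\le\|\mathcal H_Kw\|$.*

*Proof.* Fix $t\in\mathbb R$ and $s\ge0$. Let $S$ be a cluster of $U$ at height $t$, that is, a maximal set on whose pairs $U\le t$.

The set $S$ is $G_t^R$-buildable. If $D_{\ell-1}\le t<D_\ell$, then $S\in\mathcal C^{\ell-1}$, and this follows from Lemma 11 because $H_J\subseteq G_t$ in the call that produced $S$. If $t<D_1$, then $S$ is a singleton. If $t\ge D_L$, then $G_t$ is complete.

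Put $G=G_{t+s}$. Then $S$ is $G^R$-buildable, so $d_{G^R}(S,S)\ge7/8$. Applying Lemma 10(b) $r$ times with $A=B=S$ gives
$$1-d_{G^{R^2}}(S,S)\le(3/4)^r\big(1-d_{G^R}(S,S)\big)\le\frac1K\big(1-d_G(S,S)\big).$$
Sum over the clusters and use (2):
$$\#\{e:U(e)\le t<X^-(e)-s\}\le\frac1K\,\#\{e:U(e)\le t<X^+(e)-s\}.$$

Let $x=(X^--U)_+$ and $y=x+w$, so that $y\ge X^+-U$. Integrating over $t$ yields
$$\sum_e(x(e)-s)_+\le\frac1K\sum_e(y(e)-s)_+ .$$
With $s=y_{(Km)}$ this gives
$$\mathrm{Top}_m(x)\le ms+\sum_e(x(e)-s)_+\le\frac{\mathrm{Top}_{Km}(y)}K\le\frac{\mathrm{Top}_{Km}(x)+\mathrm{Top}_{Km}(w)}K .$$
We iterate, noting that $K^{-g}\,\mathrm{Top}_{K^gm}(x)\to0$. By (3),
$$\mathrm{Top}_m(x)\le\sum_{g\ge1}K^{-g}\,\mathrm{Top}_{K^gm}(w)\le\mathrm{Top}_m(\mathcal H_Kw).$$
The dominance principle completes the proof. □

*Proof of Theorem 1.* For $k\ge k_0$, use Algorithm 3. Lemmas 12 and 13 give
$$\|U-X\|\le\|\varepsilon\|+517\,\|\mathcal H_Kw\|.$$
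The bound follows from Lemma 6(a) and $\log K=\Omega(\log k)$.

For $k<k_0$, use Algorithm 1. Theorem 2 and Lemma 6 with $K=2$ give the factor $O(\log\min\{\kappa,n\})$. This suffices because $\log k$ is bounded. □

### 4.6 Tree metrics

We use the following standard correspondence [ABF+99]. Fix a point $o$ and numbers $r_i\ge0$ for $i\ne o$. The formulas
$$T(o,i)=r_i,\qquad T(i,j)=r_i+r_j+Y(i,j)\tag{9}$$
define a tree metric if and only if $Y$ satisfies the ultrametric inequality and
$$Y(i,j)\in I_{ij}:=[-2\min\{r_i,r_j\},\,0]\quad\text{for all pairs.}$$
Here $-Y(i,j)/2$ is the length of the common part of the paths from $o$ to $i$ and to $j$.

*Proof of Corollary 3.* By averaging, choose $o$ with $\sum_i\varepsilon(o,i)^p\le\frac2n\|\varepsilon\|_p^p$. For $p=\infty$, choose any $o$. On the other points define
$$r_i=X(o,i),\qquad X'(i,j)=X(i,j)-r_i-r_j,\qquad\varepsilon'(i,j)=\varepsilon(i,j)+\varepsilon(o,i)+\varepsilon(o,j).$$
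Since $\sum_{i<j}(\varepsilon(o,i)+\varepsilon(o,j))^p\le2^{p-1}n\sum_i\varepsilon(o,i)^p$, we have $\|\varepsilon'\|_p\le3\|\varepsilon\|_p$. This bound is immediate for $p=\infty$.

Applying the correspondence to the local trees that contain $o$ shows that $(X',\varepsilon')$ is $(k-1)$-consistent. The triangle inequalities in a local tree on $\{o,i,j\}$ show that $X'(i,j)$ is within $\varepsilon'(i,j)$ of $I_{ij}$.

Let $U$ be the ultrametric that Theorem 1 gives for $(X',\varepsilon')$. Project its entries onto the intervals $I_{ij}$:
$$Y(i,j)=\min\big\{0,\ \max\{U(i,j),-2r_i,-2r_j\}\big\}.$$
This still satisfies the ultrametric inequality, so (9) defines a tree metric $T$. It agrees with $X$ on pairs containing $o$. Projection is 1-Lipschitz, so on the other pairs
$$|T-X|=|Y-X'|\le|U-X'|+\varepsilon'.$$
Taking $\ell_p$ norms proves the corollary. □

## 5 Barriers for Improving the Trade-off

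### 5.1 Logarithmic paths

Our building block is the logarithmic line, a standard extremal example for Gromov's theorem. A *$q$-path of scale $a>0$* has points $1,\dots,q$, with
$$X(i,j)=a\,(1+2\ln|i-j|),\qquad\varepsilon(i,j)=a\ln(k-1).$$
We combine such paths and single extra points into a *union*. All pairs from different pieces get tolerance 0 and a common distance larger than every value of $X^+$ inside the pieces.

**Lemma 14.** *Every union is $k$-consistent. On a $q$-path of scale $a$ with $q\ge3$, every real-valued ultrametric errs by at least $a\ln(q-1)$ on some pair.*

*Proof.* We check (1). It holds for any route that uses a pair from different pieces. Inside a $q$-path, a route from $i$ to $j$ with at most $k-1$ steps has a step $uv$ with $|u-v|\ge|i-j|/(k-1)$. Then $X(u,v)\ge X(i,j)-2a\ln(k-1)$, which gives (1).

For the second claim, $U(1,q)\le U(i,i+1)$ for some $i$, whereas $X(1,q)-X(i,i+1)=2a\ln(q-1)$. □

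### 5.2 Proof of the lower bound

*Proof of Theorem 4.* A factor of at least 1 is always needed. To see this, take any $X$ outside the class being fitted, and let $\varepsilon$ be the errors of an optimal fit. It remains to obtain the second term of each bound.

(a) Let $q\ge3$ satisfy $\binom q2<\kappa$. By the definition of $\kappa$, there is a finite positive sequence $a$ whose norm grows by a factor less than 2 when each entry is repeated $\binom q2$ times. Take the union of one $q$-path of scale $a_i$ for each $i$. Then $\|\varepsilon\|<2\ln(k-1)\|a\|$. By Lemma 14, every ultrametric has $\|U-X\|\ge\ln(q-1)\|a\|$. The ratio is therefore at least
$$\frac{\ln(q-1)}{2\ln(k-1)}.$$
If $4\le\kappa<\infty$, take $q=\lfloor\sqrt\kappa\rfloor+1$. If $\kappa=\infty$, let $q\to\infty$. If $\kappa<4$, the lower bound of 1 suffices.

(b) We may assume $n\ge4$. Let $q=\min\{n-1,\lceil2^p\rceil+1\}$. Take the union of one $q$-path of scale 1 and $n-q$ single points. Then
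$$\|\varepsilon\|_p\le q^{2/p}\ln(k-1)\le16\ln(k-1).$$
Every ultrametric has error at least $\ln(q-1)=\Omega(\min\{p,\log n\})$.

The same instance works for trees. The local fits from Lemma 5 are positive ultrametrics, so they are tree metrics. Suppose a tree metric $T$ has maximum error $\eta$, and let $o$ be one of the single points. On the path, $T(i,j)-T(o,i)-T(o,j)$ satisfies the ultrametric inequality. After adding a constant, it is within $3\eta$ of $X$. Lemma 14 gives $\eta\ge\frac13\ln(q-1)$. □

## A Computing Consistent Tolerances

When only $X$ is given, suitable tolerances can be found by greedy covering, in the manner of [KY13]. We count arithmetic operations and $p$-th powers at unit cost. Let $1\le p<\infty$ and $\mathrm{OPT}=\min_U\|U-X\|_p$.

**Lemma 15.** *For $3\le k\le n$, one can find $k$-consistent tolerances with $\|\varepsilon\|_p\le2k^{1/p}\,\mathrm{OPT}$ in time polynomial in $n$.*

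*Proof.* Round every value of an optimal ultrametric to the nearest value of $X$, breaking ties downward. This map is monotone, so the result is an ultrametric, and each error at most doubles. Let $\varepsilon^\circ$ be its error vector. Then $\varepsilon^\circ$ satisfies (1), and $\varepsilon^\circ(e)$ belongs to
$$\Lambda_e=\{|X(e)-X(e')|:e'\in\tbinom{[n]}2\}.$$

Maintain numbers $y(e)$, initially zero. Let $\varepsilon(e)$ be the largest $\lambda\in\Lambda_e$ with $\lambda^p\le y(e)$. A violation of (1) can be found by one breadth-first search per pair. While one exists, raise $y$ at equal rates on the at most $k$ pairs involved, until one of their tolerances increases.

Since $\varepsilon^\circ$ satisfies (1), one of these pairs has $\varepsilon(e)<\varepsilon^\circ(e)$, and hence $y(e)<\varepsilon^\circ(e)^p$ until the step ends. So $\sum_e\min\{y(e),\varepsilon^\circ(e)^p\}$ grows at least $1/k$ times as fast as $\sum_ey(e)$. There are at most $\binom n2^2$ steps, and at the end
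$$\|\varepsilon\|_p^p\le\sum_ey(e)\le k\,\|\varepsilon^\circ\|_p^p\le k\,(2\,\mathrm{OPT})^p.\qquad\square$$

Theorem 1 turns these tolerances into an ultrametric with error $O\big(k^{1/p}(1+\min\{p,\log n\}/\log k)\big)\cdot\mathrm{OPT}$. For $k=3$ this recovers the $O(p)$ ratio of [CG26] without a linear program. For $k=\min\{n,\lceil2^p\rceil+1\}$ the factor is bounded by an absolute constant.
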